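# How General Is the Random-Cost Microfoundation in Reverse Causal Performative Prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who wants to anticipate how people react to a predictive model often assumes that each person takes the action with the largest known benefit, net of a private random cost. Bracale, Maity, Sun and Banerjee argue that this assumption loses nothing whenever each action becomes more likely as its benefit rises relative to the others. This holds for two actions and fails for three. We ask how much of such a monotone response the best cost distribution can reproduce with $K$ actions. The answer is a fraction $K^{-1/2}$, up to logarithms: the worst-case total variation error is $1-\widetilde\Theta(K^{-1/2})$. The worst-case Kullback–Leibler error is $(1-o(1))\log K$, asymptotically that of a uniform guess. The lower bounds hold even for smooth responses that are optimal for a representative agent, and they can make plug-in risk minimization fail for every cost distribution. The same total variation rate is the largest distance from a regular stochastic choice rule to the random utility models.

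## 1 Introduction

When an employer announces which qualifications it accepts, workers change which qualifications they acquire. Performative prediction (Perdomo et al., 2020) describes such reactions by a map from the deployed model $\theta$ to the resulting data distribution. This map is seldom known, so it is usually derived from a model of individual behavior, called a microfoundation. The learner's decisions then depend on how well that model can describe the population.

In the reverse causal setting of Bracale et al. (2025), the model affects the data only through an action $A\in\mathcal A=\{1,\dots,K\}$. Their microfoundation is

$$
A=\arg\max_{a\in\mathcal A}\ B_a(\theta)-C_a, \tag{1}
$$

where the benefit $B(\theta)$ is known and the cost vector $C$ is random. Their lemma on the generality of (1), in Section 2.2 of that paper, says that a suitable $C$ exists whenever the probability of each action $a$ increases with the differences $B_a-B_{a'}$. They conclude that the cost can absorb both non-strategic behavior and errors in the benefit function.

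Classical discrete choice theory already shows that exact representation can fail for $K\ge3$. A learner, however, needs only an approximation, and the law of $C$ is an unrestricted distribution on $\mathbb R^K$. We therefore ask: *how closely can a random cost approximate a monotone response?* Our contributions are as follows.

1. In Section 2 we determine the worst-case error. It is $1-\widetilde\Theta(K^{-1/2})$ in total variation and $(1-o(1))\log K$ in either direction of the Kullback–Leibler divergence.
2. In Section 3 we show that, for every $\alpha$, some cost gives probability of order at least $1/(\alpha K+1)$ to every event whose true probability is at least $1-\alpha$.
3. In Section 4 we show that this guarantee is optimal up to a factor $O(\log^5K)$, for every $\alpha$. This is the main construction.
4. In Section 5 we derive consequences for performative risk and for choice from menus.

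### 1.1 Related work

Jagadeesan et al. (2021) examine the choice of microfoundation in strategic classification. Lin and Zrnic (2024) bound the excess risk of plug-in performative optimization by a statistical error plus a misspecification error. We determine how large the misspecification of (1) can be under monotonicity.

Model (1) is the additive random utility model. Its choice probabilities are characterized by symmetry of the Jacobian together with sign and boundary conditions (Williams, 1977; Daly and Zachary, 1978; McFadden, 1981). Hofbauer and Sandholm (2002) and Feng et al. (2015) show that a representative agent can produce choice probabilities outside this class. For choice from menus, regularity is strictly weaker than random utility (Block and Marschak, 1960; Falmagne, 1978), and it is used in place of random utility in assortment optimization (Berbeglia and Joret, 2020). Chang et al. (2022) ask when parametric families approximate all random utility models. We know of no earlier determination of how the worst-case distance from monotone or regular choice to random utility grows with $K$.

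The closest quantitative results concern values of set functions. Balcan and Harvey (2018) build matroids from lossless expanders. Devanur et al. (2013) record the resulting $\widetilde\Omega(K^{1/3})$ multiplicative gap between submodular and coverage functions. We borrow from Balcan and Harvey the use of expansion and truncation to impose many dependencies at once. Our rank function minimizes rank minus the number of relations, in the style of Hrushovski (1993). A similar capped minimization appears in Elmachtoub et al. (2026). The added ingredient here is a long sequence of copies of each action, with dependencies running from one level of copies to the next. This concentrates almost all the probability on a few well-hidden actions.

## 2 Monotone maps and random costs

Write $\Delta$ for the probability simplex on $\mathcal A$, $\mathbf 1_T$ for the indicator vector of $T\subseteq\mathcal A$, and $p_H=\sum_{a\in H}p_a$. Logarithms are natural unless a base is shown.

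**Definition 1.** A *monotone map* is a continuous $p:\mathbb R^K\to\Delta$ such that $p(b+\tau\mathbf 1)=p(b)$ for all $\tau\in\mathbb R$, and $p_a(b)$ is nonincreasing in $b_{a'}$ whenever $a'\ne a$.

Equivalently, $p_a$ is a coordinate-wise nondecreasing function of $(b_a-b_{a'})_{a'\ne a}$. The action distribution under model $\theta$ is $\mathcal D_A(\theta)=p(B(\theta))$. This is the coordinate-wise condition used in the proof of the lemma of Bracale et al. We impose it at all benefit vectors, attainable or not.

**Definition 2.** A *cost* is a random vector $C\in\mathbb R^K$ whose differences $C_a-C_{a'}$, $a\neq a'$, have no atoms. It induces the monotone map

$$
q^C_a(b)=\mathbb P\{b_a-C_a>b_{a'}-C_{a'}\ \text{for all }a'\ne a\}.
$$

**Example 1 (Labor market).** Consider a version of the Coate and Loury (1993) model with $K$ observable qualifications and a unit wage. An employer hires holders of qualification $a$ with probability $\theta_a$, so $B(\theta)=\theta\in[0,1]^K$. Accepting exactly the qualifications in $T$ gives the benefit $\mathbf 1_T$. The construction in Section 4 needs only policies of this last kind.

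The benefit is prescribed throughout. If it could be chosen after seeing the response, then $B_a=\log\mathcal D_{A=a}$ with logit noise would fit any positive response.

### 2.1 Microfoundation with two and three actions

For $K=2$ we have $p_1(b)=G(b_1-b_2)$. On a bounded interval, $G$ agrees with a distribution function for $C_1-C_2$, as Bracale et al. observe.

Their induction on $K$ then chooses the conditional law of the last cost so that the conditional probability of action $K$ equals $\mathcal D_{A=K}(\theta)$. That conditional probability depends on $\theta$ only through the scalar $\min_{a<K}\{C_a+B_K(\theta)-B_a(\theta)\}$. In general $\mathcal D_{A=K}(\theta)$ is not a function of this scalar. The following example shows that the step cannot be repaired.

**Example 2 (Three actions).** Add independent uniform noise on $(-\frac16,\frac16)$ to the benefits, and choose uniformly between the top two actions. This is a monotone map. At each of the six permutations of $(0,\frac13,1)$, the middle action has probability $\frac12$.

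Now fix costs, labeled so that $c_1\le c_2\le c_3$. The middle action can win only if it is cheaper than the top one, so the pair (middle, top) must be $(1,2)$, $(1,3)$ or $(2,3)$. The first needs $c_2-c_1\ge\frac23$, and the last needs $c_2-c_1\le\frac13$. Hence the middle action wins at no more than two permutations. Every random cost therefore has total variation error at least $\frac12-\frac13=\frac16$ at one of the six.

### 2.2 Approximation error of the microfoundation

For a discrepancy $D$ between distributions on $\mathcal A$, define

$$
\mathcal E_K(D)=\sup_{p\text{ monotone}}\ \inf_{C}\ \sup_{b\in[0,1]^K}D\big(p(b),q^C(b)\big).
$$

The cost is chosen with full knowledge of $p$, so no amount of data removes this error. Any bounded range of benefits can be rescaled into $[0,1]^K$.

Let $\gamma_K=(c_0\log^5K/K)^{1/2}$, where $c_0$ is the absolute constant in Theorem 3.

**Theorem 1.** *For every $K\ge3$,*

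$$
1-2\gamma_K\ \le\ \mathcal E_K(\mathrm{TV})\ \le\ 1-\frac1{3\sqrt K}.
$$

*For both $D(p,q)=\mathrm{KL}(p\|q)$ and $D(p,q)=\mathrm{KL}(q\|p)$,*

$$
\log K-6\log\log K-O(1)\ \le\ \mathcal E_K(D)\ \le\ \log(2K).
$$

Since $1-\mathrm{TV}(p,q)=\sum_a\min(p_a,q_a)$, the share of behavior that (1) is guaranteed to reproduce is $\widetilde\Theta(K^{-1/2})$. The next two sections give the two halves of the theorem in a more precise form. All proofs are in Appendix A.

## 3 Constructing a cost from a monotone map

A weak requirement on a fitted model is that it should not dismiss an event that is in fact nearly certain. This much can always be arranged.

**Theorem 2.** *Let $K\ge2$, let $p$ be a monotone map, and let $\alpha\in[0,1)$. Put $j=\lfloor\alpha K\rfloor+1$. There is a cost $C$ such that, for all $b\in[0,1]^K$ and $H\subseteq\mathcal A$,*

$$
p_H(b)\ge1-\alpha\quad\Longrightarrow\quad q^C_H(b)\ \ge\ \frac1j\Big(1-\frac1j\Big)^{j-1}\ \ge\ \frac1{e(\alpha K+1)}.
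$$

*The middle expression is read as $1$ when $j=1$.*

To see the idea, suppose that $p(c)$ is uniform for some $c$. By monotonicity, the $j$ largest coordinates of $b-c$ carry mass at least $j/K>\alpha$ under $p(b)$, so one of them lies in $H$. Now let an agent with cost $c$ find each action affordable independently with probability $1/j$. Each of those $j$ actions is then chosen with probability at least $1/(ej)$.

This agent follows a random consideration rule in the sense of Manzini and Mariotti (2014). The comparison of $p(b)$ with $p(c)$ is standard for substitutes (see Berry et al., 2013).

## 4 A monotone map that no cost explains

The cost just described uses little information about $p$. Nevertheless, its guarantee is nearly the best possible.

**Theorem 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $K\ge3$, and let $\alpha,\beta\in(0,1)$ satisfy $\alpha\beta K\ge c_0\log^5K$. Put $m=K^3$. There exist a monotone map $p$ and sets $H_i\subset T_i\subseteq\mathcal A$, $i\in[m]$, such that:*

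*(a) $p_{H_i}(\mathbf 1_{T_i})\ge1-\alpha$ for every $i$.*

*(b) In every linear order of $\mathcal A$, the first element of $T_i$ belongs to $H_i$ for at most $\beta m$ indices $i$. Consequently, every cost satisfies*

$$
\frac1m\sum_{i=1}^m q^C_{H_i}(\mathbf 1_{T_i})\le\beta. \tag{2}
$$

*(c) The map $p$ is infinitely differentiable and is the gradient of a convex function $W$. Each $p_a$ is strictly increasing in each difference $b_a-b_{a'}$.*

By (c), $p(b)$ maximizes $\langle b,x\rangle-W^*(x)$ over $x\in\Delta$, where $W^*$ is the convex conjugate. The response is thus optimal for a representative agent, and its Jacobian is symmetric.

**Misspecification of the benefit.** Suppose that each agent maximizes $u_a(b_a)$, for arbitrary random functions $u_1,\dots,u_K$, and breaks ties by a personal priority order. At $b=\mathbf 1_{T_i}$, the agent takes an action in $H_i$ only if it is first in $T_i$ when actions are ranked by $u_a(1)$. So (2) still holds. In particular, neither heterogeneous sensitivity to benefits nor a separate transformation of each action's benefit removes the error.

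The construction has integer parameters $d,s\ge1$. Set

$$
k=\lceil2(d+1)\log(4m)\rceil,\qquad R=60(d+1)s,\qquad L=2s,\qquad \rho=ks,
$$

and assume that

$$
kR\,2^d\le K. \tag{3}
$$

### 4.1 Choosing the deployed models

Take disjoint *blocks* $V_{u,v}\subset\mathcal A$ for $u\in[k]$ and $v\in[R]$, each identified with $\mathbb F_2^d$. A *test* selects, for every $u\in[k]$, one block $V_{u,v}$, one affine hyperplane of that block, and one point of the block outside the hyperplane.

For test $i$, let $\Gamma_i$ be its set of $k$ blocks and $\overline T_i$ their union. Let $S_i$ be the union of its hyperplanes and $H_i$ its set of $k$ points. Put $T_i=S_i\cup H_i$.

**Lemma 1.** *Under (3), there are $m$ tests such that:*

*(i) $\big|\bigcup_{i\in Y}\Gamma_i\big|\ge\big(1-\frac1{2(d+1)}\big)k|Y|$ for every $Y\subseteq[m]$ with $|Y|\le4s$.*

*(ii) In every linear order of $\mathcal A$, the first element of $T_i$ lies in $H_i$ for at most a fraction $2(1+\log K)2^{-d}$ of the tests.*

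Thus no ranking singles out the points of $H_i$ in many tests. Linear algebra does single them out, because each lies outside the affine span of the other elements of $T_i$ in its block.

### 4.2 A matroid on copies of the actions

Give each action $L$ copies, and let $E=\mathcal A\times[L]$. We call the second coordinate the *level*.

The affine rank of a subset of $\mathbb F_2^d$ is the largest number of affinely independent points in it. For $I\subseteq E$, let $r(I)$ be the sum of the affine ranks of $I\cap(V\times\{t\})$ over all blocks $V$ and levels $t$, plus the number of elements of $I$ whose action lies in no block. This is the rank function of a direct sum of matroids.

We now add dependencies under which $T_i$ at level $t$ spans $S_i$ at level $t+1$. For $X\subseteq[m]\times[L-1]$, put

$$
Q_X=\bigcup_{(i,t)\in X}\Big[(\overline T_i\times\{t\})\cup(S_i\times\{t+1\})\Big],
\qquad g(I,X)=r(I\cup Q_X)-kd\,|X|,
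$$

and define

$$
f(I)=\min\Big\{\rho,\ \min_{|X|\le4s}g(I,X)\Big\}. \tag{4}
$$

**Lemma 2.** *For the tests of Lemma 1, $f$ is a matroid rank function on $E$, and $f(I)\ge1$ for every nonempty $I$. For every test $i$:*

*(i) $f(S_i\times\{1\})\le kd$ and $f(T_i\times[L])=f(E)=\rho$.*

*(ii) If $t<L$ and $I\supseteq T_i\times\{t\}$, then $f\big(I\cup(S_i\times\{t+1\})\big)=f(I)$.*

### 4.3 The distribution map

Give the copy $(a,t)$ the weight $w_b(a,t)=b_a-(t-1)/L$. Scan $E$ by decreasing weight, breaking ties in a fixed order. *Accept* a copy if it increases the $f$-rank of the set scanned so far. Exactly $\rho$ copies are accepted. Let

$$
\pi_a(b)=\frac1\rho\,\#\{t:(a,t)\text{ is accepted}\}. \tag{5}
$$

The monotonicity of $\pi$ is the familiar monotonicity of marginal contributions to a submodular function (cf. Sprumont, 1990).

At $b=\mathbf 1_{T_i}$, the scan passes through $T_i$ one level at a time. It accepts at most $kd$ copies from $S_i$ at the first level. After that it accepts only copies from $H_i$, until it has $\rho=ks$ in total. Hence $H_i$ receives probability at least $1-d/s$. The map in Theorem 3 is a smoothed version of $\pi$.

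## 5 Consequences for performative risk and stochastic choice

### 5.1 Plug-in risk minimization

Suppose that the datum is the action itself, and that the loss $\ell(\theta;a)$ lies in $[0,1]$. The true and plug-in performative risks are

$$
\mathrm{PR}(\theta)=\sum_ap_a(B(\theta))\,\ell(\theta;a),\qquad
\mathrm{PR}^C(\theta)=\sum_aq^C_a(B(\theta))\,\ell(\theta;a).
$$

A poor fit might still lead to a good decision. The next result shows that this cannot be guaranteed, even if the cost is selected with knowledge of the loss and of the true response.

**Corollary 1.** *Let $K\ge3$ and $\gamma_K\le\frac13$. There are a set $\Theta$ of $K^3+1$ models, a benefit, a loss and a monotone map such that, for every cost $C$ and every minimizer $\widehat\theta$ of $\mathrm{PR}^C$,*

$$
\mathrm{PR}(\widehat\theta)-\min_{\theta\in\Theta}\mathrm{PR}(\theta)\ \ge\ 1-3\gamma_K.
$$

**Remark 1.** The convergence, design and regret theorems of Bracale et al. concern two actions, and our results do not affect them. Their regression also remains correctly specified for every monotone map, provided that it imposes only coordinate-wise monotonicity and adding up. The error arises from requiring a cost distribution to generate the fitted probabilities.

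### 5.2 Regularity and random utility

A *choice rule* assigns a distribution $P(\cdot\mid T)$ on $T$ to each nonempty menu $T\subseteq\mathcal A$. It is *regular* if $P(a\mid T')\le P(a\mid T)$ whenever $a\in T\subseteq T'$. It is a *random utility model* (RUM) if it selects the first element of the menu in a random linear order. Every RUM is regular. Our constructions determine how badly the converse can fail.

**Theorem 4.** *For every $K\ge3$,*

$$
1-2\gamma_K\ \le\ \sup_{P\text{ regular}}\ \inf_{P'\text{ RUM}}\ \max_{T\neq\emptyset}\ \mathrm{TV}\big(P(\cdot\mid T),P'(\cdot\mid T)\big)\ \le\ 1-\frac1{3\sqrt K}.
$$

## 6 Conclusions

With two actions, a random cost is another way to write a monotone response. With $K$ actions it is a substantial behavioral restriction, and it may reproduce only a $\widetilde\Theta(K^{-1/2})$ share of that response. More precisely, it can be made to give probability $\beta$ to all events of true probability $1-\alpha$ when $\beta(\alpha K+1)\le 1/e$. It cannot in general do so once $\alpha\beta K$ exceeds a power of $\log K$.

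*What remains open?* We have not determined that power of the logarithm. The constants in Theorem 3 are large, so it says little about small action sets. The exact value of $\mathcal E_3(\mathrm{TV})$, which is at least $\frac16$, is also left open.

## A Proofs

### Proof of Theorem 2

We have $j\le K$ and $j/K>\alpha$. Fix $\delta>0$ with $j/K-\delta K>\alpha$.

**Step 1: the cost.** The continuous map $c\mapsto-p(c)/\delta$ sends $[-1/\delta,0]^K$ into itself. By Brouwer's theorem it has a fixed point $c=-p(c)/\delta$. Choose $\sigma\in(0,1]$ such that $\|p(c+\xi)-p(c)\|_1\le\delta$ for all $\xi\in[0,\sigma]^K$.

Let $\xi$ be uniform on this cube. Independently, let $Z_1,\dots,Z_K$ be i.i.d. Bernoulli with mean $1/j$. Define

$$
C_a=c_a+\xi_a+(3+1/\delta)(1-Z_a).
$$

This vector has a density, so it is a cost.

**Step 2: the top $j$ actions have mass above $\alpha$.** Fix $b\in[0,1]^K$ and condition on $\xi$. Almost surely the coordinates of $y=b-c-\xi$ are distinct. Let $U$ index the $j$ largest, and let $\tau=\min_{a\in U}y_a$.

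Move from $c+\xi+\tau\mathbf 1$ to $b$ in two stages. First raise the coordinates in $U$. No probability outside $U$ increases, so $p_U$ does not decrease. Then lower the coordinates outside $U$. No probability in $U$ decreases. By translation invariance,

$$
p_U(b)\ge p_U(c+\xi)\ge p_U(c)-\delta.
$$

For $a\in U$ and $a'\notin U$, the inequality $y_a\ge y_{a'}$ and the fixed-point equation give $p_a(c)-p_{a'}(c)\ge-2\delta$. Summing over these pairs,

$$
Kp_U(c)-j\ge-2\delta j(K-j)\ge-\delta K^2/2.
$$

Therefore $p_U(b)\ge j/K-\delta K/2-\delta\ge j/K-\delta K>\alpha$.

**Step 3: conclusion.** If $p_H(b)\ge1-\alpha$, then $H$ contains some $a\in U$. The coordinates of $y$ differ by at most $2+1/\delta$. Hence $a$ is chosen whenever $Z_a=1$ and $Z_{a'}=0$ for the at most $j-1$ actions with $y_{a'}>y_a$. This event has probability at least $\frac1j(1-\frac1j)^{j-1}\ge\frac1{ej}$. Averaging over $\xi$ and using $j\le\alpha K+1$ completes the proof. ∎

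### Proof of Lemma 1

Draw the tests independently. Within a test, independently for each $u$, choose a uniform block $V_{u,v}$, then a uniform affine hyperplane of it, and then a uniform point outside that hyperplane. We show that each property fails with probability at most $\frac13$.

**Step 1: expansion.** Put $\eta=1/(2(d+1))$, and fix $Y$ with $1\le|Y|=y\le4s$. Reveal its $ky$ block choices one at a time. Each repeats an earlier choice with conditional probability at most

$$
\frac{4s}R=\frac1{15(d+1)}\le\frac\eta{e^2}.
$$

If (i) fails for $Y$, there are at least $n=\lceil\eta ky\rceil$ repeats. The probability of this is at most

$$
\binom{ky}{n}\Big(\frac\eta{e^2}\Big)^n\le\Big(\frac e\eta\cdot\frac\eta{e^2}\Big)^n\le e^{-\eta ky}\le(4m)^{-y}.
$$

There are at most $m^y$ sets of size $y$. So (i) fails with probability at most $\sum_{y\ge1}4^{-y}=\frac13$.

**Step 2: a hyperplane rarely misses a large set.** Consider $n\ge1$ distinct points of $\mathbb F_2^d$ with affine rank $h$, so that $n\le2^{h-1}$. Affine hyperplanes correspond bijectively, as zero sets, to the $2^{d+1}-2$ nonconstant affine functions. Exactly $2^{d+1-h}-1$ of these functions equal $1$ at all the points. A uniform hyperplane therefore misses all the points with probability

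$$
\frac{2^{d+1-h}-1}{2^{d+1}-2}\le2^{-h}\le\frac1{2n}. \tag{6}
$$

**Step 3: one order and one test.** Fix a linear order of $\mathcal A$ and condition on $\Gamma_i$. List $\overline T_i$ in this order as $a_1,a_2,\dots$. Suppose that $n_u$ of the first $n$ elements lie in the $u$-th selected block. By (6) and independence,

$$
\mathbb P\{a_1,\dots,a_n\notin S_i\}\le\prod_{u:\,n_u>0}\frac1{2n_u}\le\frac1{2n}.
$$

The last step holds because a product of numbers that are each at least $2$ is at least their sum.

Given hyperplanes with $a_n\notin S_i$, we have $a_n\in H_i$ with probability $2^{1-d}$. If the first element of $T_i$ is in $H_i$, then for some $n$ we have $a_1,\dots,a_n\notin S_i$ and $a_n\in H_i$. This has probability at most

$$
\sum_{n=1}^{K}\frac{2^{1-d}}{2n}\le\mu:=(1+\log K)2^{-d}.
$$

**Step 4: all orders.** By the Chernoff bound, the event in Step 3 occurs for more than $2\mu m$ tests with probability at most $e^{-\mu m/3}$. Condition (3) gives $\mu\ge1/K$ and $K\ge240$. A union bound over orders shows that (ii) fails with probability at most $K!\,e^{-K^2/3}<\frac13$. ∎

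### Proof of Lemma 2

**Step 1: lower bounds on $g$.** Let $|X|\le4s$, and put $X_t=\{i:(i,t)\in X\}$. At level $t$, the set $Q_X$ contains every block in $\bigcup_{i\in X_t}\Gamma_i$. Each block has affine rank $d+1$. Lemma 1(i) therefore gives

$$
r(Q_X)\ge(d+1)\sum_t\Big|\bigcup_{i\in X_t}\Gamma_i\Big|\ge\Big(d+\frac12\Big)k|X|.
$$

It follows that, for every $I\subseteq E$,

$$
g(I,X)\ge\frac{k|X|}2,\qquad
g(I,X)\ge\Big(1-\frac d{d+1/2}\Big)r(I\cup Q_X)\ge\frac{r(I)}{2d+1}. \tag{7}
$$

By the first inequality, whenever $f(I)<\rho$, every minimizing $X$ in (4) has $|X|<2s$. The second inequality and the choice $X=\emptyset$ give

$$
\min\Big\{\rho,\frac{r(I)}{2d+1}\Big\}\le f(I)\le r(I). \tag{8}
$$

**Step 2: the rank axioms.** The function $f$ is integer-valued and nondecreasing. It increases by at most one when an element is added, since the same is true of each $g(\cdot,X)$. By (8), $f(\emptyset)=0$ and $f(I)\ge1$ for $I\ne\emptyset$. It remains to prove

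$$
f(I\cup I')+f(I\cap I')\le f(I)+f(I').
$$

If $f(I)=\rho$, this follows from $f(I\cup I')\le\rho$ and monotonicity. The case $f(I')=\rho$ is symmetric.

Otherwise, take minimizers $X$ and $X'$ for $I$ and $I'$. Both have size below $2s$, so their union and intersection are admissible in (4). We have $Q_{X\cup X'}=Q_X\cup Q_{X'}$ and

$$
(I\cap I')\cup Q_{X\cap X'}\subseteq(I\cup Q_X)\cap(I'\cup Q_{X'}).
$$

Submodularity and monotonicity of $r$, together with $|X\cup X'|+|X\cap X'|=|X|+|X'|$, now yield

$$
g(I\cup I',X\cup X')+g(I\cap I',X\cap X')\le g(I,X)+g(I',X').
$$

This proves submodularity, so $f$ is a matroid rank function.

**Step 3: property (i).** A hyperplane has affine rank $d$. Together with one outside point, it spans its block. Thus $r(S_i\times\{1\})=kd$ and

$$
r(T_i\times[L])=2sk(d+1)\ge(2d+1)\rho.
$$

Property (i) follows from (8).

**Step 4: property (ii).** Put $I'=I\cup(S_i\times\{t+1\})$. It suffices to show $f(I')\le f(I)$, and we may assume $f(I)<\rho$. Let $X$ be a minimizer for $I$.

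If $(i,t)\in X$, then $I'\cup Q_X=I\cup Q_X$, so $g(I',X)=g(I,X)$.

Otherwise, $X'=X\cup\{(i,t)\}$ is admissible. The set $I'\cup Q_{X'}$ is obtained from $I\cup Q_X$ by adding $\overline T_i\times\{t\}$ and $S_i\times\{t+1\}$. The first addition does not increase $r$, because $I$ contains $T_i\times\{t\}$. The second increases $r$ by at most $kd$. Since $|X'|=|X|+1$, we get $g(I',X')\le g(I,X)$. ∎

### Proof of Theorem 3

**Step 1: parameters.** Take

$$
d=\Big\lceil\log_2\frac{2(1+\log K)}\beta\Big\rceil,\qquad s=\Big\lceil\frac{2d}\alpha\Big\rceil.
$$

The hypothesis implies $\beta\ge1/K$, so $d=O(\log K)$. Also $k=O(d\log K)$, $R=O(d^2/\alpha)$ and $2^d=O(\log K/\beta)$. All implied constants are absolute and independent of $c_0$. Hence

$$
kR\,2^d=O\Big(\frac{\log^5K}{\alpha\beta}\Big),
$$

and (3) holds when $c_0$ is large enough. Fix the tests of Lemma 1 and the matroid of Lemma 2.

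**Step 2: part (b).** The statement about orders is Lemma 1(ii), by the choice of $d$. At $b=\mathbf 1_{T_i}$, all actions in $T_i$ have the same benefit. An agent can therefore choose an action in $H_i$ only if it is the cheapest in $T_i$. Order the actions by increasing cost and take expectations to obtain (2).

**Step 3: properties of $\pi$.** For $z\in E$, let $I_b(z)$ be the set of copies scanned before $z$. Then (5) reads

$$
\pi_a(b)=\frac1\rho\sum_{z\in\{a\}\times[L]}\Big[f\big(I_b(z)\cup\{z\}\big)-f\big(I_b(z)\big)\Big].
$$

The sum over $a$ telescopes to $f(E)/\rho=1$. Adding a constant to all benefits leaves the scan unchanged. If $z$ is a copy of $a$ and $a'\ne a$, then raising $b_{a'}$ can only enlarge $I_b(z)$. By submodularity, $\pi_a$ is nonincreasing in $b_{a'}$.

The scan is the matroid greedy algorithm, so the accepted copies form a basis of maximum weight (Edmonds, 1971). Thus $\pi(b)$ is a subgradient at $b$ of the convex, piecewise affine function

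$$
W_0(b)=\frac1\rho\max_{J\text{ basis}}\ \sum_{z\in J}w_b(z).
$$

**Step 4: the response to a test.** Let $b=\mathbf 1_{T_i}+\xi$ with $\|\xi\|_\infty<1/(2L)$. The scan visits $T_i\times\{1\},\dots,T_i\times\{L\}$ in that order, and then all other copies.

By Lemma 2(i), all $\rho$ accepted copies lie in $T_i\times[L]$. They form an independent set, so at most $kd$ of them lie in $S_i\times\{1\}$. A copy in $S_i\times\{t+1\}$ is scanned after all of $T_i\times\{t\}$, so by Lemma 2(ii) it is not accepted. Therefore

$$
\pi_{H_i}(b)\ge1-\frac{kd}\rho=1-\frac ds\ge1-\frac\alpha2. \tag{9}
$$

**Step 5: smoothing.** Let $\xi$ have a $C^\infty$ density with compact support in $(-\frac1{2L},\frac1{2L})^K$. Define

$$
W(b)=\Big(1-\frac\alpha2\Big)\mathbb E\,W_0(b+\xi)+\frac\alpha2\log\sum_ae^{b_a}.
$$

This function is convex and $C^\infty$. Since $W_0$ is Lipschitz and $\nabla W_0=\pi$ almost everywhere, the gradient $p=\nabla W$ is

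$$
p_a(b)=\Big(1-\frac\alpha2\Big)\mathbb E\,\pi_a(b+\xi)+\frac\alpha2\,\frac{e^{b_a}}{\sum_{a'}e^{b_{a'}}}.
$$

By Step 3, $p$ is a monotone map. The last term makes the monotonicity strict, which proves (c). By (9), $p_{H_i}(\mathbf 1_{T_i})\ge(1-\alpha/2)^2\ge1-\alpha$, which proves (a). ∎

### Proof of Theorem 1

**Upper bounds.** Apply Theorem 2 with $\alpha=1/(3\sqrt K)$. Since $e(\sqrt K/3+1)\le3\sqrt K$ for $K\ge2$, every $b\in[0,1]^K$ and every $H$ satisfy either $p_H(b)<1-\alpha$ or $q^C_H(b)\ge\alpha$. In both cases $p_H(b)-q^C_H(b)\le1-\alpha$. Maximizing over $H$ gives the total variation bound.

For $\mathrm{KL}(p\|q)$, let the $-C_a$ be i.i.d. Gumbel with scale $1/\log2$. Then $q^C_a(b)=2^{b_a}/\sum_{a'}2^{b_{a'}}\ge1/(2K)$, so the divergence is at most $\log(2K)$.

For $\mathrm{KL}(q\|p)$, apply Theorem 2 with $\alpha=1/(2K)$, so that $j=1$. Taking $H=\mathcal A\setminus\{a\}$ shows that $q^C_a(b)=0$ whenever $p_a(b)\le1/(2K)$. The divergence is again at most $\log(2K)$.

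**Lower bounds.** Take the map of Theorem 3. For each cost, (a) and (2) give some $i$ such that, at $b=\mathbf 1_{T_i}$,

$$
p_{H_i}(b)\ge1-\alpha,\qquad q^C_{H_i}(b)\le\beta.
$$

Hence $\mathrm{TV}\ge1-\alpha-\beta$. Choose $\alpha=\beta=\gamma_K$. If $\gamma_K\ge1$, there is nothing to prove.

Applying the data processing inequality to the partition $\{H_i,H_i^c\}$ gives

$$
\mathrm{KL}(p\|q^C)\ge(1-\alpha)\log\frac1\beta-\log2,\qquad
\mathrm{KL}(q^C\|p)\ge(1-\beta)\log\frac1\alpha-\log2.
$$

For the first bound, take $\alpha=1/\log K$ and $\beta=c_0\log^6K/K$, which is below $1$ for large $K$. For the second, exchange these choices. ∎

### Proof of Corollary 1

Apply Theorem 3 with $\alpha=\beta=\gamma_K$, and let $\Theta=\{0,1,\dots,m\}$. For $i\ge1$, set $B(i)=\mathbf 1_{T_i}$ and $\ell(i;a)=\mathbb 1\{a\in H_i\}$. Set $B(0)=0$ and $\ell(0;a)=2\gamma_K$.

By (2), every cost satisfies

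$$
\min_{i\ge1}\mathrm{PR}^C(i)\le\gamma_K<\mathrm{PR}^C(0).
$$

So $\widehat\theta\ne0$, and Theorem 3(a) gives $\mathrm{PR}(\widehat\theta)\ge1-\gamma_K$. The claim follows because $\mathrm{PR}(0)=2\gamma_K$. ∎

### Proof of Theorem 4

**Lower bound.** We may assume $\gamma_K<1$. Use the tests and the matroid from the proof of Theorem 3, with $\alpha=\beta=\gamma_K$.

For a nonempty menu $T$, scan $T\times[L]$ by increasing level, and within a level by increasing action index. Accept copies as in Section 4.3. Let $n_a(T)$ be the number of accepted copies of $a$, and set

$$
P(a\mid T)=\frac{n_a(T)}{f(T\times[L])}.
$$

The denominator is positive, equals $\sum_an_a(T)$, and is nondecreasing in $T$. By submodularity, $n_a(T')\le n_a(T)$ for $a\in T\subseteq T'$. Hence $P$ is regular.

The argument for (9) gives $P(H_i\mid T_i)\ge1-\gamma_K$ for all $i$. By Theorem 3(b), every RUM $P'$ has $P'(H_i\mid T_i)\le\gamma_K$ for some $i$. The distance at that menu is at least $1-2\gamma_K$.

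**Upper bound.** Let $P$ be regular, and let $\kappa>0$. Write $T_\tau(b)=\{a:b_a\ge\tau\}$, and define

$$
p_a(b)=\kappa\,e^{-\kappa\max_{a'}b_{a'}}\int_{-\infty}^{b_a}e^{\kappa\tau}\,P\big(a\mid T_\tau(b)\big)\,d\tau.
$$

These numbers sum to one and are invariant under translation of $b$. They are continuous in $b$ by dominated convergence. Raising $b_{a'}$ for $a'\ne a$ cannot increase the prefactor. By regularity, it cannot increase the integrand either. So $p$ is a monotone map, and for every nonempty $T$,

$$
p(\mathbf 1_T)=(1-e^{-\kappa})P(\cdot\mid T)+e^{-\kappa}P(\cdot\mid\mathcal A).
$$

Let $C$ be the cost used for $p$ in the total variation upper bound of Theorem 1. Let $P'$ be the RUM that orders the actions by increasing cost. For $H\subseteq T$, we have $P'(H\mid T)\ge q^C_H(\mathbf 1_T)$, since an action of $T$ chosen at $\mathbf 1_T$ is the cheapest in $T$. Therefore

$$
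P(H\mid T)-P'(H\mid T)\le p_H(\mathbf 1_T)-q^C_H(\mathbf 1_T)+e^{-\kappa}\le1-\frac1{3\sqrt K}+e^{-\kappa}.
$$

Maximize over $H$ and $T$, take the infimum over RUMs, and let $\kappa\to\infty$. ∎
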